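# Sharp Limits of Generalization Bounds using Data-Dependent Pseudo-Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A growing family of generalization bounds is computed from the geometry that the training losses induce on a hypothesis set, through its fractal dimension, persistent homology or magnitude. These quantities are all functions of one data-dependent pseudo-metric, brought to the subject by Dupuis, Deligiannidis and Şimşekli (2023). We determine how accurate *any* function of this pseudo-metric can be. We construct two linear learning problems which, with probability tending to one, produce exactly the same pseudo-metric and the same empirical risk. One has generalization error at most $g$, and the other at least a constant times $g^{2/3}$. We then show that the exponent $2/3$ is attained by an explicit entropy functional, even for data-dependent hypothesis sets. With $n$ samples, the best geometric bound therefore overestimates the error by a factor of order $n^{1/6}$ in the worst case, while the existing ones lose at least $n^{1/4}$. Finally, we prove that no other way of averaging loss differences is exact: the smallest achievable factor is of order $\sqrt{\log n}$.

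## 1 Introduction

A generalization bound should tell us, from the training data, how far the training error is from the test error. Consider a loss $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$, a data distribution $\mu$ and a sample $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$. The population and empirical risks are

$$\mathcal R(w):=\mathbb E_{z\sim\mu}[\ell(w,z)],\qquad \hat{\mathcal R}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).$$

For a hypothesis set $\mathcal W\subset\mathbb R^d$, such as an optimization trajectory, the one-sided and two-sided worst-case errors are

$$\mathcal G^+:=\sup_{w\in\mathcal W}\big(\mathcal R(w)-\hat{\mathcal R}_S(w)\big),\qquad \mathcal G:=\sup_{w\in\mathcal W}\big|\mathcal R(w)-\hat{\mathcal R}_S(w)\big|.$$

For Lipschitz losses, Şimşekli et al. (2020) and Birdal et al. (2021) controlled these errors by a Euclidean fractal dimension of $\mathcal W$. Dupuis et al. (2023) dispensed with the Lipschitz condition by measuring $\mathcal W$ in the pseudo-metric

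$$\rho_S(w,w'):=\frac1n\sum_{i=1}^n|\ell(w,z_i)-\ell(w',z_i)|.$$

As refined by Dupuis et al. (2024), their result says informally that, with probability $1-\zeta$,

$$\mathcal G^+\lesssim\delta+\sqrt{\frac{H(\delta)+I_\infty(S,\mathcal W)+\log(1/\zeta)}{n}}.\tag{1}$$

Here $I_\infty$ is the total mutual information, and $H(\delta)$ is the logarithm of the $\delta$-covering number of $(\mathcal W,\rho_S)$. The growth of $H$ as $\delta\to0$ defines the data-dependent dimension. Andreeva et al. (2024) replaced the dimension by finer invariants of the same space, namely lifetime sums and positive magnitude. Tuci et al. (2025) traded the information term for a stability assumption; see Leroux et al. (2026) for a survey.

Dupuis et al. (2023) also proved a first lower bound, which they expected to be loose, and proposed chaining as a way to sharpen the upper bounds. Both directions, like the search for better invariants, depend on one question: *how much does $\rho_S$ know about the generalization error?* For a fixed $\mathcal W$, the individual losses $\ell(w,z_i)$ determine $\mathcal G+n^{-1/2}$ up to a constant factor, through the Rademacher complexity. The question is what is lost when only their pairwise distances are kept.

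Earlier negative results do not settle this. Tan et al. (2024) found experiments in which the dimension fails to track generalization. Li and Xu (2026) compared particular $L^1$ covering and $L^2$ chaining bounds, with examples of sharpness and of looseness. Neither work excludes a better invariant. Gastpar et al. (2024) proved impossibility theorems for whole classes of bounds, but these concern the error of a single learned hypothesis and persist when the entire sample is visible. To our knowledge, no lower bound was known for arbitrary functions of $\rho_S$.

### 1.1 Contributions

- We construct two problems with identical $\rho_S$ and identical $\hat{\mathcal R}_S$, whose errors are at most $g$ and at least $g^{2/3}/200$ (Theorem 3.3). The hypothesis set is fixed, so improving the information term cannot help.
- We give a functional $\mathbf{Ch}_S$ of the covering numbers that matches this barrier without logarithmic factors (Theorem 3.5). For random hypothesis sets,
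$$\mathcal G\ \lesssim\ \mathbf{Ch}_S+\sqrt{\frac{I_\infty+\log(1/\zeta)}n}\ \lesssim\ \mathcal G^{2/3}+\sqrt{\frac{I_\infty+\log(1/\zeta)}n}.$$
The second inequality rests on a new lower bound for the generalization error (Theorem 3.7).
- We show that replacing $|\cdot|$ in $\rho_S$ by any other continuous increasing function of it still costs a factor of order $\sqrt{\log n}$. The square achieves this order (Theorem 4.1).

The table summarizes the worst-case factor by which a bound overestimates $\mathcal G+n^{-1/2}$.

| Bound | Factor |
|---|---|
| Existing covering, lifetime-sum and magnitude bounds in $\rho_S$ | $\Omega(n^{1/4})$ |
| Best function of $\rho_S$ | $\Theta(n^{1/6})$ |
| Best function of the best averaged dissimilarity | $\Theta(\sqrt{\log n})$ |
| Rademacher complexity (classical) | $\Theta(1)$ |

The proofs are in the Appendix.

## 2 Technical Background

### 2.1 Learning framework

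We use the setting of Dupuis et al. (2023). The loss is measurable, continuous in $w$, and takes values in $[0,1]$. An algorithm maps $S$ and independent randomness to a non-empty random closed set $\mathcal W$. We call $\mathcal W$ *fixed* if it is deterministic. As in that work, suprema and covering numbers are assumed measurable in $(S,\mathcal W)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.2 Information theoretic quantities

The total mutual information $I_\infty(S,\mathcal W)$ is the smallest number such that, for every measurable set $B$,

$$\mathbb P_{S,\mathcal W}(B)\le e^{I_\infty(S,\mathcal W)}\,(\mathbb P_S\otimes\mathbb P_{\mathcal W})(B).\tag{2}$$

It vanishes when $\mathcal W$ is fixed. Following Hodgkinson et al. (2022), we use (2) to pass from fixed to random sets. For $\zeta\in(0,1)$ we write

$$\Lambda:=\frac{I_\infty(S,\mathcal W)+\log(4/\zeta)}n.$$

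### 2.3 Geometric complexities

Let $e^{H(\delta)}$ be the least number of closed $\rho_S$-balls of radius $\delta$, centered in $\mathcal W$, that cover $\mathcal W$. The data-dependent dimension is $\limsup_{\delta\to0}H(\delta)/\log(1/\delta)$.

For finite $\mathcal W$, the lifetime sum $E_\alpha$ is the sum of the $\alpha$-th powers of the edge lengths of a minimum spanning tree. The positive magnitude at scale $t$ is $\mathbf{PMag}(t):=\sum_w\beta(w)_+$, where $\beta$ solves $\sum_{w'}e^{-t\rho_S(w,w')}\beta(w')=1$ for all $w\in\mathcal W$.

## 3 Main Results

### 3.1 Main definitions

To obtain a barrier that applies to every invariant, we let a bound see much more than the existing ones use.

**Definition 3.1.** Fix $n$. A *geometric bound* is a measurable function $\Phi$ of $(\ell,\mathcal W,\rho_S,\hat{\mathcal R}_S)$ such that $\mathbb P(\mathcal G^+\le\Phi)\ge3/4$ for every loss, distribution and fixed hypothesis set. Its *distortion* is the infimum of the numbers $D$ such that, for all these problems,

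$$\mathbb P\big(\Phi\le D\,(\mathcal G+n^{-1/2})\big)\ge3/4.$$

We denote by $D_n$ the infimum of the distortions of all geometric bounds.

A geometric bound knows every labeled distance exactly. It may use persistent homology of any degree, the Euclidean geometry of $\mathcal W$, the global Lipschitz constant of $\ell$, and any measure of flatness of $\hat{\mathcal R}_S$. A bound for random sets, such as (1), yields a geometric bound when restricted to fixed sets.

### 3.2 Warm-up: the existing bounds

Up to constant factors, the bounds in $\rho_S$ of Dupuis et al. (2023, 2024) and Andreeva et al. (2024) are each at least one of

$$\inf_{\delta>0}\Big\{\delta+\sqrt{\tfrac{H(\delta)}n}\Big\},\qquad\inf_{\alpha\in[0,1]}\sqrt{\tfrac{\log(1+E_\alpha)}n},\qquad\inf_{t>0}\Big\{\tfrac{\log\mathbf{PMag}(t)}t+\tfrac tn\Big\}.\tag{3}$$

**Proposition 3.2.** For every large $n$, there is a problem with a fixed finite hypothesis set such that, with probability $1-o(1)$, we have $\mathcal G\le3n^{-1/2}$ while all three quantities in (3) are at least $cn^{-1/4}$.

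These bounds thus have distortion at least $cn^{1/4}$, however their parameters are tuned. We next ask how much of this loss is unavoidable.

### 3.3 Two problems with the same geometry

Let $d=n^3$ and $\mathcal Z=\{1,\dots,d\}\times[0,1]$. For $w\in[0,1]^d$, set

$$\ell(w,(j,a)):=1-a\,w_j,\tag{4}$$

and extend $\ell$ to $\mathbb R^d$ by clipping coordinates. On the cube, this is the hinge loss of a linear classifier at the positively labeled input $ae_j$. Subscripts on $\mathcal R$ and $\mathcal G$ indicate the data distribution.

**Theorem 3.3.** Let $\mathcal W=[0,1]^d$, let $n$ be larger than an absolute constant, and let $n^{-1/2}\le u\le1/\log n$. There exist a distribution $\mu$, a random distribution $\nu$, and coupled samples $S,S'$ with the following properties. We have $S\sim\mu^{\otimes n}$ and, conditionally on $\nu$, $S'\sim\nu^{\otimes n}$. With probability at least $1-C/\sqrt n$,

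$$\rho_S=\rho_{S'},\qquad\hat{\mathcal R}_S=\hat{\mathcal R}_{S'},\qquad\mathcal G^+_\mu(S)\ge\frac u{200},\qquad\mathcal G_\nu(S')\le u^{3/2}.$$

Under $\mu$, about $un$ sample points each activate a private coordinate with an amplitude of order one. The model can memorize these points. Under $\nu$, the same coordinates each appear about $1/u$ times with an amplitude of order $u$, and the repetitions average out. The pseudo-metric records only the product of amplitude and multiplicity. To make the two geometries exactly equal, we draw the amplitudes of the first problem from the law of the rescaled multiplicities of the second.

The error $u/200$ is already reached at the minimum-norm empirical risk minimizer, which is the same in both problems.

**Corollary 3.4.** Let $n$ be large, $\Phi$ a geometric bound, and $n^{-3/4}\le g\le(\log n)^{-3/2}$. There is a distribution under which, with probability at least $2/3$,

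$$\mathcal G\le g\qquad\text{and}\qquad\Phi\ge g^{2/3}/200.$$

In particular, no geometric bound can guarantee a rate better than $n^{-1/3}$ on all problems whose true rate is $n^{-1/2}$.

### 3.4 Random hypothesis spaces

We now show that the barrier can be reached, in the full generality of (1). Define

$$\mathbf{Ch}_S:=\inf_{0<\delta\le1}\bigg\{\delta+\int_\delta^1\sqrt{\frac{H(t)}{n\,t}}\,dt\bigg\}.$$

**Theorem 3.5.** For every learning algorithm and every $\zeta\in(0,1)$, with probability at least $1-\zeta$,

$$\mathcal G\le C\big(\mathbf{Ch}_S+\sqrt\Lambda\big)\qquad\text{and}\qquad\mathbf{Ch}_S\le C\big(\mathcal G^{2/3}+\sqrt\Lambda\big).$$

The first inequality is a routine chaining argument. The content of the theorem is the second, whose remainder is the same information term as in (1). Combining it with Corollary 3.4 answers our main question.

**Corollary 3.6.** For all large $n$, we have $n^{1/6}/400\le D_n\le Cn^{1/6}$.

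Covering numbers, used at all scales, therefore already achieve the optimal order of distortion. No further topological information can improve it.

### 3.5 Lower bounds on the generalization error

The second half of Theorem 3.5 comes from the following converse to (1).

**Theorem 3.7.** There is an absolute constant $C_0$ such that, for every learning algorithm and every $\zeta\in(0,1)$, the following holds with probability at least $1-\zeta$. For all $\delta$ with $C_0(\mathcal G+\Lambda)\le\delta\le1$,

$$\frac{H(\delta)}n\le C_0\bigg(\frac{(\mathcal G+\Lambda)^2}{\delta^2}+\Lambda\log\frac2\delta\bigg).\tag{5}$$

Consider a scale $\delta\le1$ at which the observed dimension $H(\delta)/\log(2/\delta)$ is at least $2C_0(I_\infty+\log(4/\zeta))$. Rearranging Theorem 3.7 gives

$$\mathcal G\ge c\,\delta\min\Big\{1,\sqrt{H(\delta)/n}\Big\}-\Lambda.$$

For comparison, the covering estimate behind Theorem 3.9 of Dupuis et al. (2023) concerns fixed sets. Its main term is $\delta\sqrt{H(\delta)/(n\log n)}$, and it subtracts a term of order $\sqrt\Lambda$. Reducing this last term to $\Lambda$ is essential: otherwise the remainder in Theorem 3.5 would be $\Lambda^{1/3}$.

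Our results also identify the best geometric *lower* bound. By Theorem 3.5, with suitable constants, $\Psi:=c(\mathbf{Ch}_S-C\sqrt\Lambda)_+^{3/2}$ satisfies

$$c'\big(\mathcal G-C'\sqrt\Lambda\big)_+^{3/2}\le\Psi\le\mathcal G$$

with probability at least $1-\zeta$. The exponent $3/2$ is optimal. Indeed, suppose that a function of $(\ell,\mathcal W,\rho_S,\hat{\mathcal R}_S)$ is at most $\mathcal G$ with probability $3/4$ on every problem. By Theorem 3.3, under $\mu$ and with probability at least $2/3$, it is at most $u^{3/2}$ although $\mathcal G\ge u/200$.

## 4 Other Pseudo-Metrics

One may try to escape Theorem 3.3 by changing the distance. Given a continuous increasing bijection $\psi$ of $[0,1]$, define on $\mathcal W$ the dissimilarity

$$\rho^\psi_S(w,w'):=\frac1n\sum_{i=1}^n\psi\big(|\ell(w,z_i)-\ell(w',z_i)|\big).$$

The choice $\psi(x)=x^p$ gives the $p$-th power of the pseudo-metric $\rho_S^{(p)}$ of Andreeva et al. (2024). Let $D_n(\psi)$ be the optimal distortion in Definition 3.1 when $\Phi$ is instead a function of $(\ell,\mathcal W,\rho_S^\psi)$.

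**Theorem 4.1.** For every $\psi$ and all $n\ge n_0(\psi)$,

$$D_n(\psi)\ge\tfrac1{30}\sqrt{\log n}.$$

For $\psi(x)=x^2$ and $n\ge2$, we have $D_n(\psi)\le C\sqrt{\log n}$.

The upper bound is the classical comparison between Gaussian and Rademacher averages, which is known to lose $\sqrt{\log n}$ on sparse vectors. The new statement is that no other functional, and no other $\psi$, avoids this loss. The proof uses the construction of Theorem 3.3 in both directions. Depending on $\psi$, either the problem with private coordinates or the problem with repeated coordinates has much the larger error.

## 5 Conclusion

The data-dependent pseudo-metric determines the worst-case generalization error up to the exponent $2/3$, and no better. Chaining reaches this limit, while the existing covering, lifetime-sum and magnitude bounds do not. Further polynomial gains require other information. The quadratic pseudo-metric, which costs the same to compute, is optimal up to a constant among averaged dissimilarities.

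These are worst-case statements, and the hard distributions depend on $n$. They do not contradict the correlations observed on benchmarks. Two questions remain open: whether Corollary 3.4 extends to errors above $(\log n)^{-3/2}$, and whether a fixed finite family of dissimilarities, used jointly, can achieve constant distortion.

---

# Appendix

Appendix A states the known results that we use. Appendix B contains the proofs.

## A Additional technical background

Norms on $\mathbb R^n$ are normalized: $\|a\|_p:=(\frac1n\sum_i|a_i|^p)^{1/p}$. With independent uniform signs $\sigma_i$, we set

$$\mathbf{Rad}(A):=\frac1n\,\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i.$$

For a function class $F$, we write $\mathbf{Rad}_S(F):=\mathbf{Rad}(\{(f(z_i))_i:f\in F\})$.

### A.1 Rademacher complexity

Massart's lemma states that $\mathbf{Rad}(A)\le\max_{a\in A}\|a\|_2\sqrt{2\log|A|/n}$ for finite $A$. The next fact combines symmetrization, desymmetrization and McDiarmid's inequality; see Dupuis et al. (2023, Appendices A.2 and B.5).

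**Fact A.1.** Let $\mathcal W$ be fixed, $F=\{\ell(w,\cdot):w\in\mathcal W\}$ and $x\ge1$. Each of the following holds with probability at least $1-e^{-x}$:

$$\mathcal G\le2\,\mathbf{Rad}_S(F)+C\sqrt{x/n},\qquad\mathbf{Rad}_S(F)\le2\,\mathcal G+C\sqrt{x/n}.$$

**Fact A.2.** Let $\mathcal H$ be a countable class of $[-1,1]$-valued functions with $\|h\|_{L^2(\mu)}\le r$. Let $Z:=\sup_{h\in\mathcal H}|\frac1n\sum_ih(z_i)-\mathbb E_\mu h|$ and $x>0$.

1. $\mathbb E\,\mathbf{Rad}_S(\mathcal H)\le2\,\mathbb EZ+r/\sqrt n$ (desymmetrization).
2. With probability at least $1-e^{-x}$, $\ \mathbb EZ\le2Z+C(r\sqrt{x/n}+x/n)$ (Talagrand's inequality; Massart, 2000, Theorem 4).
3. With probability at least $1-e^{-x}$, $\ \mathbf{Rad}_S(\mathcal H)\le2\,\mathbb E\,\mathbf{Rad}_S(\mathcal H)+Cx/n$ (Bartlett et al., 2005, Lemma A.4).

### A.2 Sudakov minoration for random signs

**Fact A.3** (Ledoux and Talagrand, 1991, Theorem 4.15, in our normalization). There is an absolute constant $\kappa$ with the following property. For every bounded symmetric $A\subset\mathbb R^n$ and every $\epsilon>0$, the set $A$ is covered by at most $\exp(\kappa^2n\,\mathbf{Rad}(A)^2/\epsilon^2)$ translates of

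$$\{y+y':\|y\|_1\le\kappa\,\mathbf{Rad}(A),\ \|y'\|_2\le\epsilon\}.$$

We call a set *$u$-separated* if its pairwise distances are strictly larger than $u$.

**Lemma A.4.** Let $A\subset[-1,1]^n$ be symmetric with $\mathbf{Rad}(A)\le R$. Let $p\in\{1,2\}$, and let $u>0$ satisfy $u^p\ge8\kappa R$. Then every subset of $A$ that is $u$-separated in $\|\cdot\|_p$ has at most $\exp(16\kappa^2nR^2/u^2)$ elements.

*Proof.* Apply Fact A.3 with $\epsilon=u/4$. Two points of $A$ in the same translate differ by $v=y+y'$, with $\|y\|_1\le u^p/4$ and $\|y'\|_2\le u/2$. If $p=1$, then $\|v\|_1\le3u/4$. If $p=2$, then $|v_i|\le2$ gives

$$\|v\|_2^2\le2\|y\|_1+\|v\|_2\|y'\|_2\le u^2/2+u\|v\|_2/2,$$

so $\|v\|_2\le u$. Each translate thus contains at most one point of the separated set. ∎

## B Postponed proofs

### B.1 Proof of Proposition 3.2

We first record a fact used twice. Suppose that $n$ independent points each fall in any given one of $k$ disjoint cells with probability $\pi\le1/k$, and let $M_1,\dots,M_k$ be the counts. Then

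$$\mathbb P\Big(\sum_{j=1}^k|M_j-n\pi|>2\sqrt{kn}\Big)\le e^{-k/2}.\tag{6}$$

Indeed, the sum has mean at most $k\sqrt{n\pi}\le\sqrt{kn}$. Moving one point changes it by at most $2$, so McDiarmid's inequality gives (6).

Let $k=\lceil\sqrt n\rceil$, $b=n^{-1/4}$, $\mathcal W=\{0,1\}^k$ and $\ell(w,j)=bw_j$, with $j$ uniform on $\{1,\dots,k\}$. By (6) and Chernoff's bound, with probability $1-o(1)$, we have $\mathcal G\le2b\sqrt{k/n}\le3n^{-1/2}$ and

$$\rho_S(w,w')=\sum_jv_j|w_j-w_j'|,\qquad v_j:=\frac{bM_j}n\ge\frac b{2k}.$$

**Coverings.** A ball of radius $b/8$ lies in a Hamming ball of radius $k/4$. By Hoeffding's inequality, it has at most $2^ke^{-k/8}$ points. Hence, for each $\delta$, either $\delta\ge b/8$ or $H(\delta)\ge k/8$.

**Lifetime sums.** A spanning tree has $2^k-1$ edges, so $E_\alpha\ge(2^k-1)b/(2k)$ for all $\alpha\in[0,1]$.

**Magnitude.** The kernel matrix is a tensor product of invertible $2\times2$ matrices and has constant row sums. The weighting is therefore unique and constant, and $\mathbf{PMag}(t)=\prod_j2/(1+e^{-tv_j})$. Since $\log(2/(1+e^{-y}))\ge\min(y,1)/3$ for $y\ge0$,

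$$\frac{\log\mathbf{PMag}(t)}t+\frac tn\ge\frac13\min\Big(\frac b2,\frac kt\Big)+\frac tn\ge c\min\big(b,\sqrt{k/n}\big).$$

All three quantities in (3) are thus at least $cn^{-1/4}$. ∎

### B.2 Proof of Theorem 3.3 and Corollary 3.4

We follow Le Cam's principle of building indistinguishable mixtures, and use the classical representation of uniform order statistics by a Poisson process. We give the construction for a general $\psi$, since Section B.5 needs it. The loss is (4), and $o:=(1,0)$ is a data point on which the loss is constant. Choose parameters

$$\log n\le s\le\sqrt n,\qquad q:=\frac1{4s},\qquad0<\theta\le q,\qquad b:=\psi^{-1}(\theta).$$

**Step 1: the coupling.** Take the following independent objects:

- i.i.d. Bernoulli$(q)$ variables $\xi_1,\dots,\xi_n$, with sum $K$;
- i.i.d. uniform indices $J_1,J_2,\dots$ in $\{1,\dots,d\}$;
- a Poisson process of rate one, with arrival times $T_1<T_2<\cdots$.

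Put $T:=T_{n+1}$, and let $N_t$ be the number of arrivals in $((t-1)s,ts]$. The $N_t$ are i.i.d. Poisson$(s)$. Define

$$A_t:=\psi^{-1}\big(\theta\min(N_t,4s)\big),$$

which makes sense because $4s\theta\le1$.

*First problem.* The law $\mu$ returns $o$ with probability $1-q$, and a copy of $(J_1,A_1)$ otherwise. Set $z_i=o$ if $\xi_i=0$, and $z_i=(J_t,A_t)$ if $i$ is the $t$-th index with $\xi_i=1$. The pairs $(J_t,A_t)$ are i.i.d. and independent of $\xi$, so $S\sim\mu^{\otimes n}$.

*Second problem.* If $Ks\ge T$, let $\nu$ be the point mass at $o$ and $S'=(o,\dots,o)$. Otherwise, $\nu$ puts mass $s/T$ on $(J_t,b)$ for each $t\le K$, and the remaining mass on $o$. To build $S'$, list $T_1,\dots,T_n$ in uniformly random order. Send a time in $((t-1)s,ts]$ with $t\le K$ to $(J_t,b)$, and send all other times to $o$. Given $(\xi,J,T)$, the shuffled times are i.i.d. uniform on $[0,T]$. Hence $S'\sim\nu^{\otimes n}$ conditionally on $\nu$.

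**Step 2: a good event.** Let $\Omega_0$ be the event on which:

- (a) $nq/2\le K\le2nq$, $\ T\ge0.9n$, and $J_1,\dots,J_K$ are distinct;
- (b) $N_t\le4s$ for all $t\le K$, and $N_t\ge s/2$ for at least half of these $t$;
- (c) $\sum_{t\le K}|N_t-ns/T|\le2\sqrt{Kn}$.

We have $nq\ge\sqrt n/4$ and $d=n^3$. By Chebyshev's inequality and a union bound over pairs of indices, (a) fails with probability at most $C/\sqrt n$.

For (b), Chernoff's bound gives $\mathbb P(N_t>4s)\le e^{-2s}\le n^{-2}$ and, for large $n$, $\mathbb P(N_t<s/2)\le1/4$. The $N_t$ are independent of $K$. Given $K$, property (b) therefore fails with probability at most $1/n+e^{-K/8}$.

For (c), condition on a value of $(\xi,J,T)$ satisfying (a). Then $Ks\le n/2<T$, so all arrivals before time $Ks$ are among the first $n$. Thus $N_1,\dots,N_K$ are the counts of $n$ uniform points in cells of probability $s/T$. By (6), property (c) fails with conditional probability at most $e^{-K/2}$.

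Altogether, $\mathbb P(\Omega_0)\ge1-C/\sqrt n$.

**Step 3: the geometries agree.** On $\Omega_0$, the point $(J_t,b)$ occurs exactly $N_t$ times in $S'$, and $\psi(A_t)=\theta N_t=N_t\psi(b)$. For all $w,w'\in\{0,1\}^d$, this gives

$$\rho_S^\psi(w,w')=\frac\theta n\sum_{t\le K}N_t\,|w_{J_t}-w'_{J_t}|=\rho^\psi_{S'}(w,w').\tag{7}$$

When $\psi$ is the identity, (7) holds on all of $[0,1]^d$. In that case both empirical risks equal $1-\frac\theta n\sum_{t\le K}N_tw_{J_t}$.

**Step 4: the errors differ.** On $\Omega_0$, for $w\in[0,1]^d$,

$$\mathcal R_\mu(w)-\hat{\mathcal R}_S(w)=\frac1n\sum_{t\le K}A_tw_{J_t}-\frac{q\,\mathbb EA_1}d\sum_{j=1}^dw_j,\tag{8}$$

$$\mathcal R_\nu(w)-\hat{\mathcal R}_{S'}(w)=\frac bn\sum_{t\le K}\Big(N_t-\frac{ns}T\Big)w_{J_t}.\tag{9}$$

Suppose now that $\theta=q$ and $\{0,1\}^d\subseteq\mathcal W\subseteq[0,1]^d$. Let $w^\star$ be the indicator of $\{J_t:t\le K,\ A_t>0\}$, which is the minimum-norm minimizer of $\hat{\mathcal R}_S$. By (a) and (b), at least $nq/4$ of the amplitudes $A_1,\dots,A_K$ are at least $\psi^{-1}(1/8)$. At $w^\star$, the last term of (8) is at most $K/d\le n^{-2}$. Using (c) in (9) for the second problem, we obtain

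$$\mathcal G_\mu^+(S)\ge\frac q4\,\psi^{-1}(1/8)-n^{-2},\qquad\mathcal G_\nu(S')\le2b\sqrt{K/n}\le3\,\psi^{-1}(q)\sqrt q.\tag{10}$$

**Step 5: conclusion.** Let $\psi$ be the identity, $s=1/u$ and $\theta=q=u/4$. Then (10) gives $\mathcal G^+_\mu(S)\ge u/128-n^{-2}\ge u/200$ and $\mathcal G_\nu(S')\le u^{3/2}$. Together with Step 3, this proves Theorem 3.3.

For Corollary 3.4, take $u=g^{2/3}$. With probability at least $3/4-C/\sqrt n\ge2/3$, the event $\Omega_0$ occurs and the value of $\Phi$ on $S$ is at least $\mathcal G_\mu^+(S)\ge u/200$. On this event $\Phi$ takes the same value on $S'$, and $\mathcal G_\nu(S')\le g$. By averaging, some realization of $\nu$ has the required property. ∎

### B.3 Proof of Theorems 3.5 and 3.7 and Corollary 3.6

We localize in $L^2(\mu)$ as in Bartlett et al. (2005), and sum local entropies over scales as in Yang and Barron (1999). The argument starts from a low quantile of $\mathcal G$ instead of its mean, which avoids the loss of $\sqrt\Lambda$ that Fact A.1 would cause.

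In Steps 0 to 4, the set $\mathcal W$ is fixed, $x\ge1$, and we write $\Lambda=x/n$.

**Step 0: notation.** Let $F$ be the class of losses indexed by a countable dense subset of $\mathcal W$. By continuity, this restriction changes neither $\mathcal G$ nor the Rademacher complexity. Moreover, a finite cover of this subset by closed $\rho_S$-balls also covers $\mathcal W$. Define the symmetric classes

$$\mathcal H_r:=\{f-f':f,f'\in F,\ \|f-f'\|_{L^2(\mu)}\le r\}.$$

Let $g:=\inf\{t:\mathbb P(\mathcal G\le t)>e^{-x}\}$ and $\tau:=g+\Lambda$. These numbers are deterministic, and $\mathbb P(\mathcal G<g)\le e^{-x}$.

**Step 1: local Rademacher complexities.** For the class $\mathcal H_r$, the variable $Z$ of Fact A.2 is at most $2\mathcal G$. For every $t>g$, the event $\{\mathcal G\le t\}$ has probability larger than $e^{-x}$, so it meets the event of Fact A.2(2). It follows that $\mathbb EZ\le4g+C(r\sqrt\Lambda+\Lambda)$. By Fact A.2(1), there is an absolute constant $C_1$ such that, for all $r>0$,

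$$\mathbb E\,\mathbf{Rad}_S(\mathcal H_r)\le\phi(r):=C_1\big(\tau+r\sqrt\Lambda\big).$$

**Step 2: population entropy.** Let $r_0:=L\sqrt\tau$, where $L$ is a large absolute constant. For $r\ge r_0$, we have

$$\phi(r)\le2C_1r^2/L\qquad\text{and}\qquad nr^2\ge L^2.\tag{11}$$

Fix $r\ge r_0$ and $f\in F$. Let $f_1,\dots,f_M\in F$ lie within distance $r$ of $f$ and be $(r/2)$-separated, both in $L^2(\mu)$. Put $M':=\min(M,\lfloor e^{nr^2/100}\rfloor)$.

For $i\ne j$, the function $(f_i-f_j)^2$ takes values in $[0,1]$ and has mean larger than $r^2/4$. By Chernoff's bound, its empirical mean is at most $r^2/16$ with probability at most $e^{-9nr^2/128}$. Hence $f_1,\dots,f_{M'}$ are $(r/4)$-separated in the empirical $L^2$ norm with probability at least $1-e^{-nr^2/20}>1/2$. By Markov's inequality, $\mathbf{Rad}_S(\mathcal H_r)\le2\phi(r)$ with probability at least $1/2$.

Take a sample with both properties. By (11), for large $L$, Lemma A.4 applies to the functions $f_i-f\in\mathcal H_r$ with $p=2$, $u=r/4$ and $R=2\phi(r)$. It gives

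$$\log M'\le2^{10}\kappa^2n\,\phi(r)^2/r^2.$$

By (11) again, the right side is smaller than $\log\lfloor e^{nr^2/100}\rfloor$ when $L$ is large. We fix such an $L$. Then $M'=M$, and

$$\log M\le C(n\tau^2/r^2+x).$$

A maximal separated set is a cover. So every ball of $F$ of radius $r\ge r_0$ is covered by $\exp(C(n\tau^2/r^2+x))$ balls of radius $r/2$ centered in $F$. For $r_0\le r<1$, start from a single ball of radius $2^{\lceil\log_2(1/r)\rceil}r\ge1$ and halve the radius repeatedly. The $L^2(\mu)$ covering number $\mathcal N(r)$ of $F$ then satisfies

$$\log\mathcal N(r)\le C\big(n\tau^2/r^2+x\log(2/r)\big).\tag{12}$$

For $r\ge1$, we have $\mathcal N(r)=1$.

**Step 3: empirical entropy.** Let $r_j:=2^jr_0$ for $j\ge0$, and note that $2^j\Lambda\le r_j\sqrt\Lambda$. Apply Fact A.2(3) to $\mathcal H_{r_j}$ with $2^jx$ in place of $x$. With probability at least $1-\sum_je^{-2^jx}\ge1-2e^{-x}$,

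$$\mathbf{Rad}_S(\mathcal H_{r_j})\le C\big(\tau+r_j\sqrt\Lambda\big)\qquad\text{for all }j\ge0.$$

We work on this event. Given $\delta\in(0,1]$, let $r$ be the smallest $r_j\ge\delta$. Since $r\le2\delta+r_0$ and $r_0\sqrt\Lambda\le L\tau$, there is an absolute constant $C_2$ with

$$\mathbf{Rad}_S(\mathcal H_r)\le R:=C_2\big(\tau+\delta\sqrt\Lambda\big).$$

Suppose that $\delta\ge C_3\tau$. Then $\Lambda\le1/C_3$, so $8\kappa R\le\delta$ if the absolute constant $C_3$ is large enough. By Lemma A.4 with $p=1$, a subset of $F$ that is $\delta$-separated for $\rho_S$ has at most $\exp(C(n\tau^2/\delta^2+x))$ elements in each $L^2(\mu)$-ball of radius $r$ centered in $F$. Multiplying by $\mathcal N(r)$ and using (12), we get

$$H(\delta)\le C\big(n\tau^2/\delta^2+x\log(2/\delta)\big)\qquad\text{for all }C_3\tau\le\delta\le1.$$

Outside a further event of probability at most $e^{-x}$, we have $\tau\le\mathcal G+\Lambda$. The conclusion of Theorem 3.7 thus holds with probability at least $1-3e^{-x}$.

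**Step 4: chaining.** Fix a sample and $\delta\in(0,1]$. Let $u_j:=2^j\delta$, and let $m\ge1$ be the first index with $u_m\ge1$. Choose minimal covers at the scales $u_1,\dots,u_m$; the last is a single point. Given $w_0\in\mathcal W$, let $w_j$ be a point of the $j$-th cover within distance $u_j$ of $w_{j-1}$, chosen as a function of $w_{j-1}$.

Decompose the loss vector of $w_0$ along this chain. The constant point $w_m$ contributes nothing to $\mathbf{Rad}_S(F)$, and the increment from $w_0$ to $w_1$ contributes at most $2\delta$. For $1\le j<m$, the increment $v$ from $w_j$ to $w_{j+1}$ takes at most $e^{H(u_j)}$ values, and $\|v\|_2^2\le\|v\|_1\le2u_j$. By Massart's lemma, it contributes at most

$$2\sqrt{\frac{u_jH(u_j)}n}\le4\int_{u_j/2}^{u_j}\sqrt{\frac{H(t)}{nt}}\,dt.$$

Summing and optimizing over $\delta$ gives $\mathbf{Rad}_S(F)\le4\,\mathbf{Ch}_S$. By Fact A.1, we have $\mathcal G\le8\,\mathbf{Ch}_S+C\sqrt\Lambda$ with probability at least $1-e^{-x}$.

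**Step 5: random sets.** We may assume $I_\infty<\infty$. Take $x=I_\infty(S,\mathcal W)+\log(4/\zeta)\ge1$, so that $\Lambda$ has its meaning from Section 2.2. Let $B$ be the set of pairs (sample, hypothesis set) for which the conclusion of Step 3 or Step 4 fails. By Fubini's theorem, $(\mathbb P_S\otimes\mathbb P_{\mathcal W})(B)\le4e^{-x}$. Then (2) gives $\mathbb P_{S,\mathcal W}(B)\le\zeta$. This proves Theorem 3.7 and the first inequality of Theorem 3.5 on a common event.

**Step 6: the exponent $2/3$.** On that event, put $\eta:=\mathcal G+\Lambda$; we may assume $C_0\ge1$. If $\eta>C_0^{-3}$, the second inequality of Theorem 3.5 follows from $\mathbf{Ch}_S\le1$. Otherwise $\delta:=\eta^{2/3}$ lies in $[C_0\eta,1]$, and (5) yields

$$\mathbf{Ch}_S\le\delta+C\int_\delta^1\bigg(\frac\eta{t^{3/2}}+\sqrt{\frac{\Lambda\log(2/t)}t}\bigg)dt\le C\big(\eta^{2/3}+\sqrt\Lambda\big).$$

Since $\Lambda\le1$ in this case, $\eta^{2/3}\le\mathcal G^{2/3}+\sqrt\Lambda$. This proves Theorem 3.5.

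**Step 7: distortion.** Apply Theorem 3.5 to fixed sets with $\zeta=1/4$. Then $\Phi=C(\mathbf{Ch}_S+n^{-1/2})$ is a geometric bound. Its distortion is at most $Cn^{1/6}$, because $\mathcal G^{2/3}\le n^{1/6}(\mathcal G+n^{-1/2})$. Conversely, Corollary 3.4 with $g=n^{-1/2}$ gives $D_n\ge n^{1/6}/400$. ∎

### B.4 Proof of the upper bound in Theorem 4.1

Let $\mathbf{Gau}_S$ be the Gaussian complexity of the loss class $F$, obtained by replacing the signs in $\mathbf{Rad}_S(F)$ by standard Gaussian variables. The expected supremum of a centered Gaussian process depends only on the variances of its increments. So $\mathbf{Gau}_S$ is a function of $\rho_S^\psi$ for $\psi(x)=x^2$. The contraction principle (Ledoux and Talagrand, 1991, Section 4.2) gives

$$\sqrt{2/\pi}\;\mathbf{Rad}_S(F)\le\mathbf{Gau}_S\le\sqrt{2\log(2n)}\;\mathbf{Rad}_S(F).$$

By Fact A.1, $C(\mathbf{Gau}_S+n^{-1/2})$ is a valid bound with distortion at most $C\sqrt{\log n}$. ∎

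### B.5 Proof of the lower bound in Theorem 4.1

We use the coupling of Section B.2 with $\mathcal W\subseteq\{0,1\}^d$. By (7), any bound takes the same value on both samples on $\Omega_0$.

Suppose that, on a subset of $\Omega_0$ of probability larger than $1/2$, one problem has $\mathcal G^+\ge\alpha$ and the other has $\mathcal G\le\beta$. Then

$$D_n(\psi)\ge\frac{\alpha}{\beta+n^{-1/2}}.\tag{13}$$

Indeed, both guarantees in Definition 3.1 hold for each realization of $\nu$, and hence on average. Validity on the former problem and the distortion guarantee on the latter each fail with probability at most $1/4$. They therefore hold together at some point of the subset.

Set

$$\lambda:=4\log n,\qquad m:=\Big\lfloor\frac{\log n}{4\log\lambda}\Big\rfloor,\qquad a_i:=\psi^{-1}(\lambda^{-i}).$$

The sequence $(a_i)$ decreases from $a_0=1$. For large $n$, we have $m\ge1$, $\lambda\ge4$ and $\lambda^m\le n^{1/4}$.

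**Case 1: some $i<m$ satisfies $a_i\ge n^{-1/4}$ and $a_{i+1}\ge a_i/(2\sqrt\lambda)$.** Take $s=\log n$ and $\theta=\lambda^{-i-1}\le q$. Then $b=a_{i+1}$, and $A_t\le a_i$ for all $t$. Let $k:=\lceil n^{3/4}\rceil$, and let $\mathcal W$ consist of the vectors of $\{0,1\}^d$ with at most $k$ ones.

On $\Omega_0$, the right side of (8) is a difference of two numbers in $[0,a_ik/n]$. Since $n^{-1/2}\le a_ik/n$,

$$\mathcal G_\mu(S)+n^{-1/2}\le2a_ik/n.$$

For the other problem, Stirling's formula gives

$$\mathbb P\big(N_t=\lceil3s/2\rceil\big)=\exp\Big(-\big(\tfrac32\log\tfrac32-\tfrac12+o(1)\big)s\Big)\ge n^{-1/8}$$

for large $n$, because $\frac32\log\frac32-\frac12<0.11$. Given $K\ge nq/2=n/(8\log n)$, the number of $t\le K$ with $N_t\ge3s/2$ is binomial with mean at least $n^{7/8}/(8\log n)$. It therefore exceeds $k$ with probability $1-o(1)$.

On $\Omega_0$ we have $ns/T\le1.2s$. Evaluating (9) at the indicator of $k$ such coordinates gives

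$$\mathcal G^+_\nu(S')\ge0.3\,s\,a_{i+1}k/n.$$

By (13),

$$D_n(\psi)\ge\frac{0.15\,s\,a_{i+1}}{a_i}\ge\frac{0.15\,s}{4\sqrt s}\ge\frac{\sqrt{\log n}}{30}.$$

**Case 2: no such $i$ exists.** We claim that $a_m\le(2\sqrt\lambda)^{-m}$. If $a_i\ge n^{-1/4}$ for all $i<m$, this follows by multiplying the ratios $a_{i+1}/a_i<1/(2\sqrt\lambda)$. Otherwise,

$$a_m<n^{-1/4}\le\lambda^{-m}\le(2\sqrt\lambda)^{-m}.$$

Take $\mathcal W=\{0,1\}^d$, $s=\lambda^m/4\in[\log n,\sqrt n]$ and $\theta=q=\lambda^{-m}$. The claim says that $\psi^{-1}(q)\le2^{-m}\sqrt q$. Both $q$ and $2^{-m}$ are at least $n^{-1/4}$, so $n^{-1/2}\le2^{-m}q$. For $n\ge n_0(\psi)$, the estimates (10) give, on $\Omega_0$,

$$\mathcal G_\mu^+(S)\ge\frac q5\,\psi^{-1}(1/8),\qquad\mathcal G_\nu(S')+n^{-1/2}\le4\cdot2^{-m}q.$$

By (13), $D_n(\psi)\ge2^m\psi^{-1}(1/8)/20$. Since $m\ge c\log n/\log\log n$, this exceeds $\sqrt{\log n}$ for $n\ge n_0(\psi)$. ∎
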